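\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sG}{\mathscr{G}}

\title{\bf\Large A Short Derivation of the Quasi-Stationary Distribution\\
of the Shiryaev--Roberts Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract:}
Let $dR_t^r=dt+\mu R_t^r\,dB_t$ with $\mu\neq0$ and $R_0^r=r\in[0,A)$, and
stop the process when it reaches $A>0$. Polunchenko (2017) expressed the
limiting law of $R_t^r$, given no stopping by time $t$, through Whittaker
functions. His derivation rests on a general limit theorem for killed
diffusions and on singular Sturm--Liouville theory. We give a short proof that
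uses neither. For $r=0$ the conditional distribution function is monotone in
$t$, It\^o's formula gives an integral equation for its limit, and a Wronskian
identifies the solution. The existence of the limit, its independence of $r$,
and the solvability of the eigenvalue equation are all proved along the way.

\medskip
\noindent\textbf{Keywords:} Quasi-stationary distribution; Shiryaev--Roberts
procedure; Stochastic monotonicity; Whittaker functions.}

\section{INTRODUCTION}

In quickest change-point detection one watches a random process and tries to
raise an alarm soon after its law has changed, while keeping false alarms rare.
In the basic continuous-time model the process is a standard Brownian motion
$(B_t)_{t\ge0}$ that may acquire a known drift $\mu\ne0$ at an unknown time.
The procedure of Shiryaev (1963) and Roberts (1966), with the headstart $r$
added by Moustakides et al.\ (2011), tracks a statistic which, as long as there
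is no change, satisfies
\begin{equation}\label{eq:sde}
dR_t^r=dt+\mu R_t^r\,dB_t,\qquad R_0^r=r.
\end{equation}
The alarm is raised at $\cS^r\triangleq\inf\{t\ge0\colon R_t^r=A\}$, where
$A>0$ is a fixed threshold. The statistic's quasi-stationary distribution is
\begin{equation}\label{eq:qsd}
Q_A(x)\triangleq\lim_{t\to\infty}\Pr(R_t^r\le x\mid\cS^r>t),
\qquad q_A(x)\triangleq Q_A'(x).
\end{equation}
Here $r\in[0,A)$; for $r=A$ the conditioning event is empty. Drawing the
headstart from $Q_A$ gives the continuous-time version of the randomized
procedure of Pollak (1985).

Polunchenko (2017, Theorem~3.1) found $Q_A$ and $q_A$ in closed form. His proof
takes the existence of the limit, and a boundary-value problem for $q_A$, from
the spectral theory of killed diffusions (Mandl 1961; Cattiaux et al.\ 2009).
It uses the classification of singular Sturm--Liouville operators to obtain a
discrete spectrum with a dominant eigenvalue. It then appeals to Polunchenko
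(2016) to discard one of the two Whittaker solutions, and to a table of
integrals to normalize the other. Later work, such as Li and Polunchenko (2020)
and Banerjee and Polunchenko (2023), starts from the resulting formulae, and we
know of no other derivation. For the existence of such limits there is also the
coupling approach of Champagnat and Villemonais (2018), which passes through a
general criterion for exponential convergence.

Our aim is to prove the whole theorem, existence of the limit included, from
the strong Markov property, It\^o's formula, and three textbook properties of
the Whittaker function. The saving comes from reversing the usual order. We
construct the limit first, by monotonicity. The eigenvalue is then simply
$-1/\int_0^AQ_A(x)\,dx$, and the eigenfunction is positive because it is an
integral of $Q_A$ against a positive weight. No spectrum has to be analyzed.

Several ingredients are borrowed. The path switching in
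Lemma~\ref{lem:mono} is that of Karlin and McGregor (1959); for monotonicity of
conditioned processes see also Pollak and Siegmund (1986) and Roberts (1991).
The closest precedent is Ferrari and Rolla (2015), who obtain conditional
limits for Markov chains from monotonicity in time when the chain starts at its
lowest state; they assume that a quasi-stationary distribution exists. The
equation in Lemma~\ref{lem:eqn} says that $Q_A$ is fixed by the normalized
Green operator, a viewpoint used by Ferrari et al.\ (1995) for chains and by
Yamato (2022) for diffusions. Banerjee and Polunchenko (2023, (17), (19), (22))
deduce a form of that equation, the above expression for the eigenvalue, and
the lower bound in the lemma's proof from the boundary-value problem. Here
these facts are proved directly, and the theorem is deduced from them.

Section~\ref{sec:prelim} records the two computations we need.
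Section~\ref{sec:main} proves the theorem and, as a supplement, rederives the
expansion behind Polunchenko's large-$A$ approximation.
Section~\ref{sec:end} contains closing remarks.

\section{PRELIMINARIES}\label{sec:prelim}

The solution of \eqref{eq:sde} is
$R_t^r=e^{Z_t}\big(r+\int_0^te^{-Z_s}ds\big)$ with $Z_t=\mu B_t-\mu^2t/2$.
It is a continuous strong Markov process, strictly positive for $t>0$. For
$r\in[0,A)$ put
\[
p_t(r)\triangleq\Pr(\cS^r>t),\qquad
F_t^r(x)\triangleq\Pr(R_t^r\le x\mid\cS^r>t).
\]
To see that $p_t(r)>0$, take $a\in(r,A)$ and $\varepsilon>0$ with
$ae^{2\varepsilon}<A$. With positive probability $|Z_s+s/a|\le\varepsilon$ for
all $s\le t$, and then $R_s^r\le ae^{2\varepsilon}$ for all $s\le t$.

Let $H(x)\triangleq e^{-2/(\mu^2x)}$ and $h\triangleq H'$. Since
$H=\tfrac12\mu^2x^2h$, the generator of the process is
\[
\sG f\triangleq\tfrac12\mu^2x^2f''+f'=(Hf')'/h .
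\]
Suppose that $f\in C^1[0,A]$, that $f(A)=0$, that $f'$ is locally Lipschitz on
$(0,A]$, and that $\sG f$ is bounded. Then we have Dynkin's formula
\begin{equation}\label{eq:dynkin}
\EV[f(R_t^r);\,\cS^r>t]=f(r)+\int_0^t\EV[\sG f(R_s^r);\,\cS^r>s]\,ds .
\end{equation}
Indeed, It\^o's formula holds for such $f$ on $(0,A]$, with any version of
$f''$ (Revuz and Yor 1999, Section~VI.1), and the stochastic integral has a
bounded integrand. Apply it between the times $\delta\wedge\cS^r$ and
$t\wedge\cS^r$, take expectations, and let $\delta\downarrow0$. The choice
$f(x)=A-x$ gives $\int_0^\infty p_s(r)\,ds\le A$, so $p_t(r)\to0$ as
$t\to\infty$.

The Whittaker function $W_{a,b}=W_{a,-b}$ enters through its differential
equation, a recurrence (Slater 1960, (2.4.24)), and its behavior as
$u\to+\infty$ (Whittaker and Watson 1927, Section~16.3). For all
$b\in\mathbb{C}$,
\begin{equation}\label{eq:W}
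W_{0,b}''=\Big(\frac14+\frac{b^2-1/4}{u^2}\Big)W_{0,b},\qquad
W_{1,b}=u\Big(\frac12W_{0,b}-W_{0,b}'\Big),\qquad
W_{a,b}(u)\sim u^ae^{-u/2}.
\end{equation}
For real $\theta$ let $\xi(\theta)\triangleq\sqrt{1+8\theta/\mu^2}$, which may
be imaginary. With $b=\xi(\theta)/2$ and $u=2/(\mu^2x)$, define
\[
\Phi_\theta(x)\triangleq e^{-u/2}\,W_{0,b}(u),\qquad
\varphi_\theta(x)\triangleq u^{-1}e^{u/2}\,W_{1,b}(u),\qquad x>0.
\]

\begin{lemma}\label{lem:W}
Both $\varphi_\theta$ and $\Phi_\theta/H$ tend to $1$ as $x\downarrow0$, and
\begin{equation}\label{eq:system}
\Phi_\theta'=h\varphi_\theta,\qquad \varphi_\theta'=\theta\,\Phi_\theta/H.
\end{equation}
In particular, $\varphi_\theta\in C^1[0,A]$ with $\varphi_\theta(0)=1$, and
$\sG\varphi_\theta=\theta\varphi_\theta$.
\end{lemma}

\begin{proof}
Since $H=e^{-u}$, the limits are the third relation in \eqref{eq:W}. The second
relation reads $\varphi_\theta=e^{u/2}(W_{0,b}/2-W_{0,b}')$. Hence, using the
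first,
\[
\frac{d\Phi_\theta}{du}=-e^{-u}\varphi_\theta,\qquad
\frac{d\varphi_\theta}{du}=e^{u/2}\Big(\frac14W_{0,b}-W_{0,b}''\Big)
=-\frac{2\theta}{\mu^2u^2}\,e^{u}\,\Phi_\theta .
\]
Multiply by $du/dx=-\mu^2u^2/2$.
\end{proof}

\section{THE QUASI-STATIONARY DISTRIBUTION}\label{sec:main}

\subsection{The Exact Formulae}

We first find the limit \eqref{eq:qsd} for $r=0$.

\begin{lemma}\label{lem:mono}
$F_t^r(x)$ is nonincreasing in $r\in[0,A)$, and $F_t^0(x)$ is nonincreasing
in $t$.
\end{lemma}

\begin{proof}
Let $X$ and $Y$ be independent copies of the diffusion, started at $r<r'<A$.
Let $\tau$ be their first meeting time, and let $E$ be the event that both stay
below $A$ on $[0,t]$. Exchanging the two paths after $\tau$ preserves $E$ and
$\tau$, and by the strong Markov property it preserves the law of the pair.
Thus $\{X_t\le x\}$ and $\{Y_t\le x\}$ are equally likely on
$E\cap\{\tau\le t\}$, while $X_t<Y_t$ on $\{\tau>t\}$. Therefore
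\[
F_t^r(x)=\Pr(X_t\le x\mid E)\ge\Pr(Y_t\le x\mid E)=F_t^{r'}(x).
\]
Next, the Markov property at time $s$ gives
\begin{equation}\label{eq:markov}
p_{s+t}(0)\big[F_t^0(x)-F_{s+t}^0(x)\big]
=\int_{[0,A)}p_t(y)\big[F_t^0(x)-F_t^y(x)\big]\,\Pr(R_s^0\in dy,\ \cS^0>s),
\end{equation}
and we have just shown that the integrand is nonnegative.
\end{proof}

Consequently $F_t^0(x)$ decreases to a limit $Q(x)$ as $t\to\infty$, with
$Q(0)=0$ and $Q(A)=1$.

\begin{lemma}\label{lem:eqn}
The function $Q$ is positive on $(0,A]$. With
$\lambda\triangleq-1/\int_0^AQ(y)\,dy<0$, it satisfies
\begin{equation}\label{eq:int}
Q(x)=-\lambda\int_0^A\min\Big\{1,\frac{H(x)}{H(y)}\Big\}\,Q(y)\,dy,
\qquad 0<x\le A.
\end{equation}
\end{lemma}

\begin{proof}
Fix $x$, write $k(y)$ for the minimum in \eqref{eq:int}, and let
$f(z)=\int_z^Ak(y)\,dy$. Then $Hf'=-\min\{H,H(x)\}$, so
$\sG f=-\mathbf{1}_{(0,x]}$. Fubini's theorem, and \eqref{eq:dynkin} at the
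times $t$ and $T\to\infty$, give
\[
p_t(0)\int_0^Ak(y)F_t^0(y)\,dy=\EV[f(R_t^0);\,\cS^0>t]
=\int_t^\infty p_s(0)F_s^0(x)\,ds .
\]
Divide this identity by its case $x=A$:
\[
\frac{\int_0^Ak(y)F_t^0(y)\,dy}{\int_0^AF_t^0(y)\,dy}
=\frac{\int_t^\infty p_s(0)F_s^0(x)\,ds}{\int_t^\infty p_s(0)\,ds}.
\]
The right side is an average of $F_s^0(x)$ over $s\ge t$, so it tends to
$Q(x)$. The left side is at least $\min k=H(x)/H(A)$. Hence
$Q(x)\ge H(x)/H(A)>0$ for every $x\in(0,A]$. Bounded convergence on the left
now gives \eqref{eq:int}.
\end{proof}

We solve \eqref{eq:int} by comparing it with \eqref{eq:system}. By bounded
convergence, \eqref{eq:int} shows that $Q$ is continuous and $Q(0+)=0$. Split
the integral at $x$:
\[
Q(x)=-\lambda\int_0^xQ(y)\,dy+H(x)\psi(x),\qquad
\psi(x)\triangleq-\lambda\int_x^A\frac{Q(y)}{H(y)}\,dy .
\]
Thus $0\le H\psi\le Q$, and differentiation gives $Q'=h\psi$ and
$\psi'=\lambda Q/H$. This is the system \eqref{eq:system} with
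$\theta=\lambda$, so the Wronskian
$D\triangleq Q\varphi_\lambda-\Phi_\lambda\psi$ has zero derivative. Also
$|D|\le Q\,(|\varphi_\lambda|+|\Phi_\lambda|/H)\to0$ as $x\downarrow0$. Hence
$D\equiv0$ and $(\Phi_\lambda/Q)'=hD/Q^2=0$. Since $Q(A)=1$,
\begin{equation}\label{eq:solved}
\Phi_\lambda=\Phi_\lambda(A)\,Q\quad\text{and}\quad
\varphi_\lambda=\Phi_\lambda(A)\,\psi\qquad\text{on }(0,A].
\end{equation}
By its definition, $\psi$ decreases strictly to $\psi(A)=0$. As
$\varphi_\lambda(0)=1$, it follows that $\Phi_\lambda(A)>0$ and that
$\varphi_\lambda$ decreases strictly from $1$ to $0$ on $[0,A]$. Most of the
following theorem is now proved.

\begin{theorem}[Polunchenko 2017, Theorem 3.1]\label{thm:main}
Let $\mu\ne0$ and $A>0$. The equation
\begin{equation}\label{eq:root}
W_{1,\xi(\theta)/2}\Big(\frac{2}{\mu^2A}\Big)=0
\end{equation}
has a largest real solution $\theta=\lambda$, and $\lambda<0$. For every
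$r\in[0,A)$ the limit \eqref{eq:qsd} exists. It equals $0$ for $x\le0$ and $1$
for $x\ge A$, and for $0<x\le A$
\[
Q_A(x)=
\frac{e^{-\frac1{\mu^2x}}\,W_{0,\xi(\lambda)/2}\big(\frac2{\mu^2x}\big)}
     {e^{-\frac1{\mu^2A}}\,W_{0,\xi(\lambda)/2}\big(\frac2{\mu^2A}\big)},
\qquad
q_A(x)=
\frac{\frac1x\,e^{-\frac1{\mu^2x}}\,W_{1,\xi(\lambda)/2}\big(\frac2{\mu^2x}\big)}
     {e^{-\frac1{\mu^2A}}\,W_{0,\xi(\lambda)/2}\big(\frac2{\mu^2A}\big)}.
\]
Both expressions tend to $0$ as $x\downarrow0$.
\end{theorem}

\begin{proof}
Equation \eqref{eq:root} says that $\varphi_\theta(A)=0$, so the number
$\lambda$ of Lemma~\ref{lem:eqn} solves it. The two displayed expressions are
$\Phi_\lambda/\Phi_\lambda(A)$ and $h\varphi_\lambda/\Phi_\lambda(A)$. They
vanish at $0+$, and by \eqref{eq:solved} they equal $Q$ and $Q'$. It remains to
show that $\lambda$ is the largest solution and that the headstart does not
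matter.

If $\theta$ is any real solution of \eqref{eq:root}, then \eqref{eq:dynkin}
applies to $\varphi_\theta$. Since $\sG\varphi_\theta=\theta\varphi_\theta$, it
yields
\begin{equation}\label{eq:eigen}
\EV[\varphi_\theta(R_t^r);\,\cS^r>t]=e^{\theta t}\varphi_\theta(r).
\end{equation}
Take $\theta=\lambda$. Because
$\varphi_\lambda(A/2)\mathbf{1}_{[0,A/2]}\le\varphi_\lambda\le1$ and
$F_t^0\ge Q$, we get
\begin{equation}\label{eq:bounds}
p_t(r)\ge e^{\lambda t}\varphi_\lambda(r),\qquad
p_t(0)\le Ce^{\lambda t},\qquad\text{where }
C\triangleq\frac1{\varphi_\lambda(A/2)\,Q(A/2)} .
\end{equation}
For any solution $\theta$, \eqref{eq:eigen} at $r=0$ now gives
$e^{\theta t}\le Ce^{\lambda t}\max_{[0,A]}|\varphi_\theta|$ for all $t$. Hence
$\theta\le\lambda$.

Finally, fix $r\in(0,A)$. Since $Q'>0$ on $(0,A)$, we have $Q(r)<1$, so
$F_s^0(r)<1$ for some $s$. Then
$c\triangleq\EV[\varphi_\lambda(R_s^0);\,R_s^0>r,\ \cS^0>s]>0$. Keep only $y>r$
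in the integral in \eqref{eq:markov}, and use $F_t^y\le F_t^r$ and
\eqref{eq:bounds}. After cancelling $e^{\lambda t}$ we obtain
\[
0\le c\,\big[F_t^0(x)-F_t^r(x)\big]
\le Ce^{\lambda s}\big[F_t^0(x)-F_{s+t}^0(x)\big].
\]
The right side tends to $0$ as $t\to\infty$, so $F_t^r(x)\to Q(x)$.
\end{proof}

\subsection{The Third-Order Expansion}

This subsection is not needed for Theorem~\ref{thm:main}. Polunchenko (2017,
Theorem~3.4) bases his large-$A$ approximation of $q_A$ on an expansion of
$W_{1,\xi(\theta)/2}$ in $\theta$, which he obtains by Mellin transforms. It
also follows from \eqref{eq:system} by ordinary Picard iteration. For $x>0$ let
$\kappa=2/\mu^2$ and $u=\kappa/x$, and define
\[
I(u)\triangleq e^u\int_u^\infty e^{-y}\,\frac{dy}y,\qquad
J(u)\triangleq\int_u^\infty I(y)\,\frac{dy}y,\qquad
L(u)\triangleq I(u)-1+uJ(u).
\]
Polunchenko writes $J$ as a Meijer $G$-function.

\begin{theorem}
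For all real $\theta$ and all $x>0$,
\[
W_{1,\xi(\theta)/2}(u)=ue^{-u/2}\Big\{1+x\theta+\kappa xL(u)\,\theta^2
+\kappa^2x\big[J(u)-2L(u)\big]\theta^3+\rho\Big\},
\qquad|\rho|\le\frac{(\theta x)^4}{24}\,e^{|\theta|x}.
\]
\end{theorem}

\begin{proof}
Let $Vg(x)=\int_0^xH(y)^{-1}\int_0^yg(z)h(z)\,dz\,dy$. Lemma~\ref{lem:W} gives
$\varphi_\theta=1+\theta V\varphi_\theta$. Since $(Vg)'(y)$ is an average of
$g$ over $[0,y]$, induction gives $|V^ng(x)|\le(x^n/n!)\max_{[0,x]}|g|$. Hence
$\varphi_\theta=\sum_{n\ge0}\theta^nV^n1$, and the sum over $n\ge4$ obeys the
bound on $\rho$. Clearly $V1=x$.

Put $f_2=\kappa xL$ and $f_3=\kappa^2x(J-2L)$. From $dI/dx=(1-uI)/x$ and
$dJ/dx=I/x$ we get $f_2'=\kappa I$ and $f_3'=\kappa^2(J-I)$, and then
$\sG f_2=x$ and $\sG f_3=f_2$. As $0<I,J\le1/u$, the functions $f_i$ and $f_i'$
vanish at $x=0+$, so $f_i=V\sG f_i$. Thus $f_2=V^21$ and $f_3=V^31$.
\end{proof}

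\section{CONCLUDING REMARKS}\label{sec:end}

The proof of Theorem~\ref{thm:main} consists of one exchange of paths, Dynkin's
formula, and one Wronskian. It treats all thresholds alike, whether
$\xi(\lambda)$ is real or imaginary, and it needs no prior information on the
zeros of Whittaker functions. Unlike the spectral and coupling methods, it
gives no rate of convergence in \eqref{eq:qsd}; the theorem does not assert
one.

\section*{REFERENCES}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{1pt}\setlength{\parsep}{0pt}}
\item Banerjee, S. and Polunchenko, A. S. (2023). More on the quasi-stationary
distribution of the Shiryaev--Roberts diffusion, arXiv:2310.19769.
\item Cattiaux, P., Collet, P., Lambert, A., Mart\'inez, S., M\'el\'eard, S.,
and San Mart\'in, J. (2009). Quasi-stationary distributions and diffusion
models in population dynamics, \emph{Annals of Probability} 37: 1926--1969.
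\item Champagnat, N. and Villemonais, D. (2018). Uniform convergence of
conditional distributions for absorbed one-dimensional diffusions,
\emph{Advances in Applied Probability} 50; arXiv:1506.02385.
\item Ferrari, P. A., Kesten, H., Mart\'inez, S., and Picco, P. (1995).
Existence of quasi-stationary distributions. A renewal dynamical approach,
\emph{Annals of Probability} 23: 501--521.
\item Ferrari, P. A. and Rolla, L. T. (2015). Yaglom limit via Holley
inequality, \emph{Brazilian Journal of Probability and Statistics} 29:
413--426.
\item Karlin, S. and McGregor, J. (1959). Coincidence probabilities,
\emph{Pacific Journal of Mathematics} 9: 1141--1164.
\item Li, K. and Polunchenko, A. S. (2020). On the convergence rate of the
quasi- to stationary distribution for the Shiryaev--Roberts diffusion,
\emph{Sequential Analysis} 39; arXiv:1907.02676.
\item Mandl, P. (1961). Spectral theory of semi-groups connected with diffusion
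processes and its application, \emph{Czechoslovak Mathematical Journal} 11:
558--569.
\item Moustakides, G. V., Polunchenko, A. S., and Tartakovsky, A. G. (2011).
A numerical approach to performance analysis of quickest change-point detection
procedures, \emph{Statistica Sinica} 21: 571--596.
\item Pollak, M. (1985). Optimal detection of a change in distribution,
\emph{Annals of Statistics} 13: 206--227.
\item Pollak, M. and Siegmund, D. (1986). Convergence of quasi-stationary to
stationary distributions for stochastically monotone Markov processes,
\emph{Journal of Applied Probability} 23: 215--220.
\item Polunchenko, A. S. (2016). Exact distribution of the Generalized
Shiryaev--Roberts stopping time under the minimax Brownian motion setup,
\emph{Sequential Analysis} 35: 108--143.
\item Polunchenko, A. S. (2017). On the quasi-stationary distribution of the
Shiryaev--Roberts diffusion, \emph{Sequential Analysis} 36: 126--149;
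arXiv:1606.06658.
\item Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian
Motion}, 3rd edition, Springer.
\item Roberts, G. O. (1991). A comparison theorem for conditioned Markov
processes, \emph{Journal of Applied Probability} 28: 74--83.
\item Roberts, S. W. (1966). A comparison of some control chart procedures,
\emph{Technometrics} 8: 411--430.
\item Shiryaev, A. N. (1963). On optimum methods in quickest detection
problems, \emph{Theory of Probability and Its Applications} 8: 22--46.
\item Slater, L. J. (1960). \emph{Confluent Hypergeometric Functions},
Cambridge University Press.
\item Whittaker, E. T. and Watson, G. N. (1927). \emph{A Course of Modern
Analysis}, 4th edition, Cambridge University Press.
\item Yamato, K. (2022). Renewal dynamical approach for non-minimal
quasi-stationary distributions of one-dimensional diffusions, arXiv:2207.10338.
\end{list}}

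\end{document}
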